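# EVaR Optimization in Discounted MDPs Below the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hau, Petrik, and Ghavamzadeh (2023) compute a $\delta$-optimal policy for the Entropic Value-at-Risk (EVaR) of a discounted Markov Decision Process (MDP) with $S$ states and $A$ actions in $O(S^2A\,\delta^{-2}\log^2(1/\delta))$ time. Smoothness in the risk level suffices to lower the exponent from $2$ to $1/2$. We show that discounting takes it strictly below $1/2$. Our algorithm runs in $\tilde O(S^2A\,\delta^{-\theta})$ time, where $\theta<1/2$ is an explicit function of $S$, $A$, and the discount factor, and it needs no gap or genericity assumption. We also show that, under the Strong Exponential Time Hypothesis, no single exponent below $1/2$ works for MDPs of all sizes. Finally, for every MDP and almost every confidence level, time polylogarithmic in $1/\delta$ suffices.

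## 1 INTRODUCTION

When rare losses matter, a policy should be judged by the lower tail of its return. EVaR (Ahmadi-Javid, 2012) is a coherent measure of this tail that suits MDPs well. It is a one-dimensional supremum of penalized Entropic Risk Measures (ERMs), and each ERM can be optimized by dynamic programming (DP) (Jaquette, 1976; Chung and Sobel, 1987; Hau et al., 2023). The difficulty lies in the search over the ERM risk level, whose objective can have many local maxima.

Hau et al. (2023, Theorem 4.3) search a fixed grid of risk levels and obtain a $\delta$-optimal policy in $O(S^2A\,\delta^{-2}\log^2(1/\delta))$ time. Su et al. (2025) adapt that grid to total-reward MDPs. Earlier, Moldovan and Abbeel (2012) optimized an equivalent Chernoff objective by refining the risk levels adaptively. Marthe et al. (2025) trace the ERM-optimal policies across risk levels, at a cost that depends on the number of policy changes. To our knowledge, none of these works proves a worst-case exponent below $1$.

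A more demanding benchmark is $\delta^{-1/2}$. A bound on second derivatives yields this rate on a uniform grid, and the rate is tight for general approximate solution paths (Giesen et al., 2012). We claim no novelty for reaching it.

Our main contribution is to go below this benchmark in every discounted MDP. Section 3 bounds how often an ERM-optimal policy can become noticeably suboptimal as the risk level moves. Section 4.1 turns that bound into an algorithm that visits only
$$
\tilde O\big(\min\{\delta^{-1/2},\ S^{3/2}\delta^{-1/2+\lambda}\}\big)\ \text{ risk levels},\qquad
\lambda=\frac{\log(1/\gamma)}{8S\log A+6\log(1/\gamma)}, \tag{1}
$$
where $\gamma$ is the discount factor.

Two further results complement this bound. Section 4.2 shows that polylogarithmically many risk levels suffice for almost every confidence level. Section 4.3 shows that, under the Strong Exponential Time Hypothesis (SETH), the worst-case gain over $1/2$ must vanish as the MDP grows, whatever algorithm is used.

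Several ingredients come from earlier work. Marthe et al. (2025) use action advantages to skip risk levels, and we add a tolerance and second-order information to that idea. Our counting argument combines alternation patterns from Davenport–Schinzel theory (Sharir and Agarwal, 1995) with loop erasure and the Hardy–Littlewood maximal inequality. The search in Section 4.2 is standard branch and bound (Shubert, 1972; Breiman and Cutler, 1993), and its analysis resembles isolation arguments (Beier and Vöcking, 2006). The lower bound draws on the sawtooth approximation of a parabola (Yarotsky, 2017) and on the hardness of optimization with one concave direction (Pardalos and Vavasis, 1991).

## 2 BACKGROUND

This section sets up the model and reduces the EVaR objective to a search over a bounded interval.

### 2.1 Markov Decision Processes

An MDP has $S$ states, $A$ actions, rewards $r(s,a)$, transition probabilities $p(s'|s,a)$, an initial state $s_0$, and a discount factor $\gamma\in(0,1)$. We write $p_{\min}$ for its smallest positive transition probability. The sets $\Pi_{HR}$ and $\Pi_{MD}$ contain the history-dependent randomized policies and the Markov deterministic policies, respectively. The return of $\pi$ up to a horizon $T\le\infty$ is $\mathfrak R_T^\pi=\sum_{t<T}\gamma^t r(S_t,A_t)$.

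### 2.2 Entropic Risk Measures

For a risk level $\beta>0$ and a confidence level $\alpha\in(0,1)$, let $c=-\log(1-\alpha)$ and define
$$
\mathrm{ERM}_\beta[X]=-\beta^{-1}\log\mathbb E\big[e^{-\beta X}\big],\qquad
\mathrm{EVaR}_\alpha[X]=\sup_{\beta>0}\big(\mathrm{ERM}_\beta[X]-c/\beta\big).
$$
Both measures are monotone and translation invariant, ERM is non-increasing in $\beta$, and EVaR is positively homogeneous. We may therefore assume that $r\in[0,1-\gamma]$, so that all returns lie in $[0,1]$. For general rewards, divide $\delta$ by the range of the return.

### 2.3 Risk-averse MDPs

A policy is *$\delta$-optimal* if the EVaR of its infinite-horizon return is within $\delta$ of $\sup_{\pi\in\Pi_{HR}}\mathrm{EVaR}_\alpha[\mathfrak R^\pi_\infty]$. Throughout, $\delta\le1/2$ and $\alpha$ lies in a fixed interval $[\alpha_1,\alpha_2]\subset(0,1)$, which corresponds to $c\in[c_1,c_2]$.

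Unless stated otherwise, constants in $O(\cdot)$ depend only on $\gamma,\alpha_1,\alpha_2$. The notation $\tilde O(\cdot)$ also hides a fixed polynomial in $\log(1/\delta)$ and $\log(1/p_{\min})$. Neither hides any dependence on $S$ or $A$. Upper bounds count arithmetic operations, comparisons, exponentials, and logarithms.

We use the parameters
$$
T=\Big\lceil\frac{\log(4/\delta)}{\log(1/\gamma)}\Big\rceil,\qquad
\Lambda=2+T\log\frac1{p_{\min}},\qquad
L=80\Lambda^3+c_2e^{-u_-},
$$
$$
u_-=\big\lfloor\log\min\{1,\sqrt{8c_1}\}\big\rfloor,\qquad
u_+=\big\lceil\log\max\{e,4c_2/\delta\}\big\rceil,\qquad U=[u_-,u_+].
$$
The length of $U$ satisfies $1\le|U|=O(\log(1/\delta))$, and $T,\Lambda,L$ are all $\tilde O(1)$.

We write risk levels as $\beta=e^u$. For $\pi\in\Pi_{MD}$ and $S'\sim p(\cdot|s,a)$, define
$$
V_t^\pi(s,u)=\mathrm{ERM}_{e^u}\Big[\sum_{i=t}^{T-1}\gamma^ir(S_i,A_i)\ \Big|\ S_t=s\Big],
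$$
$$
Q_t^\pi(s,a,u)=\gamma^tr(s,a)+\mathrm{ERM}_{e^u}\big[V^\pi_{t+1}(S',u)\big]. \tag{2}
$$
Let $V_t^\star=\max_{\pi\in\Pi_{MD}}V_t^\pi$, and define $Q_t^\star$ from $V^\star_{t+1}$ as in (2). Our value functions are $\gamma^t$ times those of Hau et al. (2023). In this scaling, their Theorems 3.2 and 3.3 state that
$$
V_t^\pi(s,u)=Q_t^\pi(s,\pi_t(s),u),\qquad V_t^\star(s,u)=\max_aQ_t^\star(s,a,u).
$$
They also state that a greedy policy attains $V_t^\star(s,u)$ for all $t$ and $s$, and that no policy in $\Pi_{HR}$ does better. We call a policy in $\Pi_{MD}$ that attains all these values *$u$-optimal*. DP finds one in $O(S^2AT)$ time.

Finally, let $h^\pi(u)=V_0^\pi(s_0,u)-ce^{-u}$ and $h=\max_{\pi\in\Pi_{MD}}h^\pi$. The following lemma is proved in Appendix A.

**Lemma 2.1.** *Suppose that $\pi\in\Pi_{MD}$ satisfies $h^\pi(u)\ge\max_Uh-\delta/2$ for some $u\in\mathbb R$. Then $\pi$, continued arbitrarily from time $T$, is $\delta$-optimal.*

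## 3 DISCOUNTED MDPs WITH A VARYING ERM OBJECTIVE

We now study how long a $u$-optimal policy stays nearly optimal as $u$ increases. Appendix B contains the proofs. The first result bounds derivatives uniformly over all risk levels.

**Lemma 3.1 (Smoothness).** *Let $X$ and $Y$ be random variables on a finite probability space whose atoms have probability at least $p_{\min}^T$. For all $u\in\mathbb R$ and $j\in\{0,1,2,3\}$,*
$$
\big|\partial_u^j\big(\mathrm{ERM}_{e^u}[X]-\mathrm{ERM}_{e^u}[Y]\big)\big|\le80\Lambda^3\|X-Y\|_\infty. \tag{3}
$$
*Moreover, $\partial_u^2\,\mathrm{ERM}_{e^u}[X]\ge-\Lambda^2e^{-u}$.*

The lemma applies to the trajectories of any policy in $\Pi_{MD}$. Taking $Y=0$ shows that the first three derivatives of $V_t^\pi$, $Q_t^\pi$, and $h^\pi$ are bounded by $L$ for $u\ge u_-$. Such bounds alone cannot improve on the square-root rate.

*Example 1.* The affine functions $u\mapsto2zu-z^2$, for $z\in[0,1]$, have upper envelope $u^2$ on $[0,1]$. Each is within $\varepsilon$ of the envelope only where $|u-z|\le\sqrt\varepsilon$. Approximating the envelope therefore takes $\Omega(\varepsilon^{-1/2})$ of them.

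The next theorem shows that a discounted MDP cannot behave like this example at fine scales.

**Theorem 3.2 (Few Policy Replacements).** *Fix $t<T$, a state $s$, and $\varepsilon>0$. Let $[x_1,y_1),\dots,[x_N,y_N)$ be disjoint subintervals of $U$. Suppose that for each $i$, some $x_i$-optimal policy $\pi$ satisfies $V_t^\star(s,y_i)-V_t^\pi(s,y_i)\ge\varepsilon$. Then, for every integer $n\ge0$,*
$$
N\le7|U|\,A^{2Sn}\gamma^{-n}+11|U|\sqrt{\frac{SL\gamma^n\log(2\gamma^{-n})}{\varepsilon}}. \tag{4}
$$

The proof separates the first $n$ decision rules from the rest of the policy. These rules can be chosen in at most $A^{Sn}$ ways, and all the choices share the same $S$ optimal continuation values. The derivatives of those continuation values have total variation $\tilde O(S\gamma^n)$.

The best choice may change far more than $A^{Sn}$ times, so counting the changes is not enough. We show instead that, outside a small set of points, the derivative jumps caused by all these changes add up to $\tilde O(S\gamma^n)$. The first term of (4) counts the excluded points, and the second accounts for the remaining intervals.

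## 4 DISCOUNTED MDPs WITH EVaR OBJECTIVE

This section gives two algorithms and a lower bound. Appendix C contains the proofs.

### 4.1 Worst-Case Confidence Levels

Algorithm 1 sweeps $U$ from left to right. At each point it solves the ERM problem and certifies that the resulting policy remains nearly optimal on an interval to the right. It uses the parameters
$$
\varepsilon=\frac{\delta}{4T},\qquad \ell_-=(\delta/L)^{1/2},\qquad \ell_+=(\varepsilon/L)^{1/3}.
$$

**Algorithm 1: Certified sweep.** Set $u_1=u_-$. For $k=1,2,\dots$:

1. Compute a $u_k$-optimal policy $\pi^k$.
2. For all $t,s,a$, compute the quadratic Taylor polynomial $P_{t,s,a}$ at $z=0$ of
$$z\mapsto Q_t^{\pi^k}(s,a,u_k+z)-V_t^{\pi^k}(s,u_k+z).$$
3. Let $\ell_k$ be the largest $\ell\le\ell_+$ such that every $P_{t,s,a}$ is at most $\varepsilon$ on $[0,\ell]$.
4. Let $\hat h_k$ be the maximum over $[0,\ell_k]$ of the quadratic Taylor polynomial at $0$ of $z\mapsto h^{\pi^k}(u_k+z)$.
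5. If $u_k\ge u_+$, return the policy with the largest score $\hat h_k$ found so far. Otherwise, set $u_{k+1}=u_k+\max\{\ell_k,\ell_-\}$.

**Theorem 4.1 (Main Result).** *For every discounted MDP, Algorithm 1 returns a $\delta$-optimal policy. Each iteration takes $O(S^2A\log(1/\delta))$ time, and the number of iterations satisfies the bound in (1). In particular, the running time is*
$$
\tilde O\big(S^2A\,\delta^{-\theta}\big),\qquad \theta=\frac12-\frac{\lambda}{1+\log S}<\frac12 .
$$

For a fixed MDP, (1) gives the smaller exponent $1/2-\lambda$.

*Remark 1 (Scope of the bound).* The gain $\lambda$ is small when $S$ is large or $\gamma$ is close to $1$. Our bound also contains a power of $\log(1/p_{\min})$, which the bound of Hau et al. (2023) does not. This logarithm is at most the bit length of a rational input.

### 4.2 Typical Confidence Levels

A search can ignore regions where $h$ is far below its maximum. For an interval $J=[x,y]$, define
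$$
w(J)=\tfrac18(\Lambda^2+c)\,e^{-x}(y-x)^2,\qquad B(J)=\max\{h(x),h(y)\}+w(J).
$$

**Algorithm 2: Best-first bisection.** Round $\delta$ down to a power of two, and divide $U$ into unit intervals. Then repeat:

1. Select the interval $J$ with the largest $B(J)$, breaking ties to the left.
2. If $w(J)\le\delta/2$, return an ERM-optimal policy for the endpoint of $J$ with the larger value of $h$. Otherwise, bisect $J$.

**Theorem 4.2.** *Algorithm 2 always returns a $\delta$-optimal policy. For every MDP, the number $K(\alpha,\delta)$ of ERM problems that it solves satisfies*
$$
\int_{\alpha_1}^{\alpha_2}K(\alpha,\delta)\,d\alpha=O\big(\Lambda\log^2(\Lambda/\delta)\big).
$$
*Its running time averaged over $\alpha$ is thus $\tilde O(S^2A)$. For every MDP and almost every $\alpha$, we have $K(\alpha,\delta)=O(\log^5(1/\delta))$, with a constant that depends on the MDP and on $\alpha$.*

Running the two algorithms in alternation gives both guarantees.

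### 4.3 A Lower Bound

SETH (Impagliazzo and Paturi, 2001) implies that there is no $\epsilon>0$ for which satisfiability of CNF formulas with $n$ variables and $N$ clauses can be decided in $2^{(1-\epsilon)n}\mathrm{poly}(n,N)$ time.

**Theorem 4.3.** *Fix rational $\gamma,\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$. Unless SETH fails, no algorithm computes a $\delta$-optimal Markov deterministic policy, given as a list of decision rules, for all rational MDPs and all $\delta$ in $\mathrm{poly}(\text{input length})\cdot\delta^{-1/2+\epsilon}$ time. The same holds for estimating the optimal EVaR to within $\delta$.*

This theorem counts bit operations, and the exponent $1/2$ is attainable in that model as well. By inequality (9) in Appendix C, it suffices to solve the ERM problems on a grid of spacing at most $\ell_-$. Bellman updates are nonexpansive, so each one may be rounded to accuracy $\delta/(16T)$.

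## 5 CONCLUSION

EVaR can be optimized in every discounted MDP with an accuracy exponent strictly below $1/2$, and in polylogarithmic time for almost every confidence level. Under SETH, $1/2$ is the best worst-case exponent that holds for MDPs of all sizes. We have not determined the best exponent for given $S$, $A$, and $\gamma$, or whether the dependence on $\log(1/p_{\min})$ can be removed. We have not evaluated the algorithms numerically.

## A PROOFS OF SECTION 2

*Proof of Lemma 2.1.* Let $X\in[0,1]$ and $\phi(\beta)=-\log\mathbb E[e^{-\beta X}]$. The quantity $-\phi''(\beta)$ is the variance of $X$ under an exponentially tilted distribution, so it is at most $1/4$. Hence
$$
\phi(\beta)-\beta\phi'(\beta)=-\int_0^\beta b\,\phi''(b)\,db\le\beta^2/8.
$$
The EVaR objective $(\phi(\beta)-c)/\beta$ has derivative $(c-\phi+\beta\phi')/\beta^2$. It is therefore non-decreasing for $\beta\le e^{u_-}$, since $e^{u_-}\le\sqrt{8c}$. For $\beta\ge e^{u_+}$, it exceeds its value at $e^{u_+}$ by at most $ce^{-u_+}\le\delta/4$, because ERM is non-increasing in $\beta$.

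Every $\pi'\in\Pi_{HR}$ satisfies $0\le\mathfrak R^{\pi'}_\infty-\mathfrak R^{\pi'}_T\le\gamma^T\le\delta/4$. It follows that $\mathrm{EVaR}_\alpha[\mathfrak R^{\pi'}_\infty]\le\max_Uh+\delta/2$. On the other hand, $\mathrm{EVaR}_\alpha[\mathfrak R^\pi_\infty]\ge h^\pi(u)\ge\max_Uh-\delta/2$. ∎

## B PROOFS OF SECTION 3

*Proof of Lemma 3.1.* Let $Z=X-Y$. For $\rho\in[0,1]$, let $X_\rho=Y+\rho Z$ and $W=e^u(X_\rho-\min X_\rho)$. Let $\tilde{\mathbb P}$ be the distribution with density proportional to $e^{-W}$, and let $\tilde{\mathbb E}$ be its expectation. Differentiating in $\rho$ gives
$$
\mathrm{ERM}_{e^u}[X]-\mathrm{ERM}_{e^u}[Y]=\int_0^1\tilde{\mathbb E}[Z]\,d\rho.
$$
Since $W$ vanishes on some atom, $\mathbb E[e^{-W}]\ge p_{\min}^T$, and so $\tilde{\mathbb P}(W>w)\le p_{\min}^{-T}e^{-w}$. Thus $W\ge 0$ is stochastically dominated by $\Lambda-2$ plus a standard exponential variable, whose $L^3$ norm is $6^{1/3}<2$. For $i\le3$, the moments $m_i=\tilde{\mathbb E}[W^i]$ and $z_i=\tilde{\mathbb E}[ZW^i]$ therefore satisfy $m_i\le\Lambda^i$ and $|z_i|\le\Lambda^i\|Z\|_\infty$.

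Because $\partial_uW=W$, their derivatives in $u$ are
$$
z_i'=iz_i-z_{i+1}+z_im_1,\qquad m_i'=im_i-m_{i+1}+m_im_1 .
$$
By induction, $z_0^{(j)}$ is a linear combination of products of at most $j+1$ moments. In each product exactly one factor is a $z_i$, and the indices sum to at most $j$. One more differentiation multiplies the sum of the absolute coefficients by at most $j+2(j+1)$. For $j\le3$ that sum is at most $2\cdot5\cdot8=80$, which proves (3).

For the last claim, take $\rho=1$ and write $f(u)=\mathrm{ERM}_{e^u}[X]=\min X-e^{-u}\log\mathbb E[e^{-W}]$. Then $f'=e^{-u}(\log\mathbb E[e^{-W}]+m_1)$ and $f''=-f'-e^{-u}(m_2-m_1^2)$. Since $f'\le0$, we obtain $f''\ge-\Lambda^2e^{-u}$. ∎

The next proof uses the one-dimensional Hardy–Littlewood inequality in the following form. For a finite measure $\nu$ on $\mathbb R$, let $\nu^*(u)$ be the supremum of $\nu(J)/|J|$ over nondegenerate intervals $J$ that contain $u$. Then
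$$
|\{u:\nu^*(u)>z\}|\le2\nu(\mathbb R)/z\qquad\text{for all }z>0. \tag{5}
$$

For a continuous, piecewise smooth function $F$, we write $F''$ for the pointwise second derivative. We write $D^2F$ for the measure consisting of $F''\,du$ and an atom at each jump of $F'$, with mass equal to the jump.

*Proof of Theorem 3.2.* Let $f=V_t^\star(s,\cdot)$, $\eta=\gamma^n$, $M=A^{Sn}$, and $t'=\min\{t+n,T\}$.

There are finitely many functions $V_i^\pi(s',\cdot)$, and each is real analytic on $\mathbb R$. Any two of them either coincide or agree at finitely many points of $U$. After removing finitely many points, $U$ thus splits into open intervals on each of which a single policy is $u$-optimal throughout. In particular, all optimal value functions are piecewise smooth. Their derivatives jump only upward, since they are maxima of smooth functions.

**Step 1: One measure controls all prefixes.** A *prefix* $\sigma$ is a choice of decision rules for times $t,\dots,t'-1$. There are at most $M$ prefixes. Let $Y_\sigma$ be the discounted reward collected by $\sigma$ when starting from $S_t=s$, and define
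$$
g_\sigma(u)=\mathrm{ERM}_{e^u}[Y_\sigma],\qquad
F_\sigma(u)=\mathrm{ERM}_{e^u}\big[Y_\sigma+V^\star_{t'}(S_{t'},u)\big].
$$
Conditioning on the trajectory up to $t'$ shows that $F_\sigma(u)$ is the largest value $V_t^\pi(s,u)$ among policies with prefix $\sigma$. Hence $f=\max_\sigma F_\sigma$.

Divide $U$ into at most $2|U|/\eta$ closed *blocks* of length at most $\eta$. Within a block, let $q_\sigma$ be the value of $g_\sigma''$ at its left endpoint. Lemma 3.1 gives $|q_\sigma|\le L$ and $|g_\sigma''-q_\sigma|\le L\eta$ on the block. The discounted rewards from time $t'$ onward total at most $\eta$. Applying (3) again, every policy $\pi$ with prefix $\sigma$ satisfies
$$
|\partial_u^2V_t^\pi(s,u)-q_\sigma|\le2L\eta\qquad\text{on the block.} \tag{6}
$$
The same bound holds for $F_\sigma''$, except at finitely many points.

Let $\kappa_{s'}$ be the atomic part of $D^2V^\star_{t'}(s',\cdot)$ in the interior of $U$. By (3), the first two derivatives of $V^\star_{t'}(s',\cdot)$ are bounded by $L\eta$ on each interval of smoothness. Its jumps therefore total at most $L\eta(2+|U|)$. Define on $U$ the measure
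$$
\nu=2L\eta\,du+\sum_{s'}\kappa_{s'},\qquad\text{so that}\qquad\nu(U)\le5SL\eta|U|.
$$
The function $F_\sigma$ depends smoothly on $u$ and on the values $V^\star_{t'}(s',u)$. Its partial derivatives in those values are tilted probabilities and lie in $[0,1]$. By the chain rule, the jumps of $F_\sigma'$ are dominated by $\sum_{s'}\kappa_{s'}$. Consequently, for every prefix $\sigma$,
$$
|D^2F_\sigma-q_\sigma\,du|\le\nu\qquad\text{in the interior of the block.} \tag{7}
$$

**Step 2: Prefixes that alternate have similar curvature.** Call $\sigma$ *active* at $u$ if $F_\sigma(u)=f(u)$. Cut each block at the first and last points in that block where each prefix is active. This leaves at most $2M+1$ open *pieces* per block.

Let $x<y$ lie in one piece, with $\sigma$ active at $x$ and $\tau$ active at $y$. We claim that
$$
|q_\sigma-q_\tau|\le4\min\{\nu^*(x),\nu^*(y)\}. \tag{8}
$$
The first active point $x_-$ of $\tau$ is a cut, so $x_-<x$. Likewise, the last active point $y_+$ of $\sigma$ satisfies $y_+>y$. The difference $G=F_\sigma-F_\tau$ then satisfies
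$$
G(x_-)\le0,\qquad G(x)\ge0,\qquad G(y)\le0,\qquad G(y_+)\ge0.
$$
Let $\varphi$ be the piecewise linear tent on $[x_-,y]$ that vanishes at both ends and equals $1$ at $x$. By (7) and integration by parts,
$$
(q_\sigma-q_\tau)\frac{y-x_-}2-2\nu([x_-,y])\le\int\varphi\,d(D^2G)=\frac{G(y)-G(x)}{y-x}-\frac{G(x)-G(x_-)}{x-x_-}\le0.
$$
Thus $q_\sigma-q_\tau\le4\nu([x_-,y])/(y-x_-)$. The tent on $[x,y_+]$ with its peak at $y$ similarly gives $q_\tau-q_\sigma\le4\nu([x,y_+])/(y_+-x)$. Both intervals contain both $x$ and $y$, which proves (8).

Define $\psi=\min\{4\nu^*,2L\}+4L\eta$. Suppose that $\sigma$ is active somewhere in a piece and that $\pi$ has prefix $\sigma$. At almost every point of the piece, $f''$ equals $F_\tau''$ for a prefix $\tau$ that is active there. By (6) and (8), almost everywhere in the piece,
$$
|f''-q_\sigma|\le\psi\qquad\text{and}\qquad|f''-\partial_u^2V_t^\pi(s,\cdot)|\le\psi. \tag{$*$}
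$$
Integrating the level sets with (5) gives
$$
\int_U\psi\le5L\eta|U|+\int_{L\eta}^{2L}\frac{8\nu(U)}z\,dz=5L\eta|U|+8\nu(U)\log(2/\eta).
$$

**Step 3: Removing the large jumps.** Let $\kappa\ge0$ be the atomic part of $D^2f$. In each piece, select an active prefix that is constant on each of finitely many open intervals, which together cover all but finitely many points of the piece.

Start at the left end of the piece, and let $\sigma$ be the prefix selected immediately to its right. Move to the right endpoint of the last interval of the piece on which $\sigma$ is selected, make a cut there, and repeat from that point. No prefix is used twice, so the piece splits into at most $M$ open *segments*.

On each segment $J$ there is a prefix $\sigma$ with $f=F_\sigma$ near both ends. Therefore $D^2f(J)=D^2F_\sigma(J)$, and (7) and $(*)$ give
$$
\kappa(J)=D^2F_\sigma(J)-\int_Jf''\le\nu(J)+\int_J(q_\sigma-f'')\le\nu(J)+\int_J\psi.
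$$
Let $\mu$ be the restriction of $\kappa+\psi\,du$ to the union of all segments. Summing over the segments yields
$$
\mu(U)\le\nu(U)+2\int_U\psi\le SL\eta|U|\big(15+80\log(2/\eta)\big)\le121\,SL\eta|U|\log(2/\eta).
$$
The segments cover all but at most $1+(2|U|/\eta)(2M+1)M\le7|U|M^2/\eta$ points of $U$.

**Step 4: Counting.** At most $7|U|M^2/\eta$ of the disjoint intervals $[x_i,y_i)$ contain an uncovered point. Every other one, say $I=[x,y)$, lies in a single segment.

Let $\pi$ be the $x$-optimal policy associated with $I$, and let $R=f-V_t^\pi(s,\cdot)$. Since $R\ge0$ and $R(x)=0$, the left derivative of $R$ at $x$ is at most $0$. The prefix of $\pi$ is active at $x$, so $(*)$ gives $D^2R\le\mu$ on $I$. Hence $R'\le\mu(I)$ on $I$, and
$$
\varepsilon\le R(y)\le|I|\,\mu(I).
$$
By the Cauchy–Schwarz inequality, the number of these intervals is at most
$$
\sum_I\sqrt{|I|\,\mu(I)/\varepsilon}\le\sqrt{|U|\,\mu(U)/\varepsilon}.
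$$
Adding the two counts proves (4). ∎

## C PROOFS OF SECTION 4

We use the following elementary bound. If $F''\ge-C$ on $[x,y]$ for a smooth function $F$ and $C\ge0$, then
$$
\max_{[x,y]}F\le\max\{F(x),F(y)\}+C(y-x)^2/8. \tag{9}
$$
Indeed, $F(u)+C(u-x)(u-y)/2$ is convex and attains its maximum at an endpoint.

### C.1 The Certified Sweep

*Proof of Theorem 4.1.* **Correctness.** By Lemma 3.1 and Taylor's theorem, each $P_{t,s,a}$ has error at most $2L\ell_+^3/6=\varepsilon/3$ on $[0,\ell_+]$. The polynomial in step 4 has error at most $\varepsilon/6$. Since $\pi^k$ is $u_k$-optimal, we have $P_{t,s,a}(0)\le0$. Thus $\ell_k$ is well defined, and $\hat h_k\ge h(u_k)$.

For $u\in[u_k,u_k+\ell_k]$ and all $t,s,a$,
$$
Q_t^{\pi^k}(s,a,u)\le V_t^{\pi^k}(s,u)+4\varepsilon/3.
$$
Backward induction, using the monotonicity and translation invariance of ERM, gives $V_t^\star\le V_t^{\pi^k}+4(T-t)\varepsilon/3$ at these $u$. In particular, $h(u)\le h^{\pi^k}(u)+\delta/3$.

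Let $\hat h=\max_k\hat h_k$, and consider any $u\in[u_k,u_{k+1}]$. If the step has length $\ell_k$, the preceding bound gives $h(u)\le\hat h+\varepsilon/6+\delta/3$. If it has length $\ell_-$, applying (9) to every $h^\pi$ gives $h(u)\le\hat h+\delta/8$. These intervals cover $U$. At some point $u$, the returned policy $\pi$ therefore satisfies
$$
h^\pi(u)\ge\hat h-\varepsilon/6\ge\max_Uh-\delta/3-\varepsilon/3\ge\max_Uh-\delta/2.
$$
By Lemma 2.1, $\pi$ is $\delta$-optimal.

**Cost of an iteration.** Once $\pi^k$ is fixed, differentiating (2) twice by the chain rule takes $O(S)$ operations for each triple $(t,s,a)$. Step 3 solves at most $TSA$ equations of degree at most two. An iteration thus takes $O(S^2AT)$ time.

**Number of iterations.** Let $K$ be the number of iterations. Every step has length at least $\ell_-$, so $K\le|U|/\ell_-+2=\tilde O(\delta^{-1/2})$.

For the other bound, note that the intervals $[u_k,u_k+\ell_k)$ with $k\le K-2$ are disjoint and lie in $U$. At most $|U|/\ell_+=\tilde O(\delta^{-1/3})$ of them have $\ell_k=\ell_+$. For each remaining interval, $P_{t,s,a}(\ell_k)=\varepsilon$ for some $(t,s,a)$. Since $V_t^\star(s,\cdot)\ge Q_t^{\pi^k}(s,a,\cdot)$, this implies
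$$
V_t^\star(s,u_k+\ell_k)-V_t^{\pi^k}(s,u_k+\ell_k)\ge2\varepsilon/3.
$$
Apply Theorem 3.2 to each of the $TS$ pairs $(t,s)$, with tolerance $2\varepsilon/3$ and
$$
n=\Big\lfloor\frac{\log(1/\delta)}{4S\log A+3\log(1/\gamma)}\Big\rfloor.
$$
This choice gives $A^{2Sn}\gamma^{-n}\le\delta^{-1/2+\lambda}$ and $\delta\le\gamma^n\le\delta^{2\lambda}/\gamma$. Each pair accounts for $\tilde O(S^{1/2}\delta^{-1/2+\lambda})$ intervals. Because $\lambda\le1/6$, the term $\tilde O(\delta^{-1/3})$ is absorbed, and (1) follows.

Finally, let $\rho=1/(1+\log S)\in(0,1]$. Then
$$
\min\{1,S^{3/2}\delta^\lambda\}\le(S^{3/2}\delta^\lambda)^\rho\le e^{3/2}\delta^{\rho\lambda},
$$
so $K=\tilde O(\delta^{-\theta})$. ∎

### C.2 Best-First Bisection

*Proof of Theorem 4.2.* Lemma 3.1 gives $(h^\pi)''(u)\ge-(\Lambda^2+c)e^{-u}$. By (9), $B(J)\ge\max_Jh$. The selected interval therefore always satisfies $B(J)\ge\max_Uh$, and correctness follows from Lemma 2.1.

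An interval is bisected only when $w(J)>\delta/2$, so only $O(\log(\Lambda/\delta))$ different lengths occur. Fix one such length $\ell$. We show that the number of bisected intervals of length $\ell$ has integral $O(\Lambda|U|)$ over $c\in[c_1,c_2]$. If $\Lambda\ell>1$, there are at most $\Lambda|U|$ intervals of this length in total. Assume from now on that $\Lambda\ell\le1$.

Write $f=V_0^\star(s_0,\cdot)$, which does not depend on $c$. Let $G(c)=\max_{u\in U}(f(u)-ce^{-u})$, and let $u(c)$ be the smallest maximizer. The function $G$ is convex, and $G'(c)=-e^{-u(c)}$ almost everywhere. For $x\in U\cap\ell\mathbb Z$, define
$$
d_x(c)=G(c)-f(x)+ce^{-x},\qquad \varepsilon_x=\tfrac18(\Lambda^2+c_2)e^{1-x}\ell^2,
$$
and let $C_x=\{c\in[c_1,c_2]:d_x(c)\le\varepsilon_x\}$. Every bisected interval of length $\ell$ has an endpoint $x$ with $c\in C_x$. The integral in question is thus at most $2\sum_x|C_x|$.

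Since $d_x$ is convex and nonnegative, $C_x$ is an interval on which $d_x$ has total variation at most $2\varepsilon_x$. For almost every $c$ with $|u(c)-x|>\Lambda\ell$,
$$
|d_x'(c)|=|e^{-x}-e^{-u(c)}|\ge e^{-x}\Lambda\ell/2.
$$
Such values of $c$ occupy a part of $C_x$ of measure at most $4\varepsilon_xe^x/(\Lambda\ell)=O(\Lambda\ell)$. Their total contribution over all $x$ is $O(\Lambda|U|)$. For each $c$, at most $2\Lambda+1$ grid points satisfy $|u(c)-x|\le\Lambda\ell$, so the remaining contribution is $O(\Lambda)$.

Now $K$ equals $|U|+1$ plus the number of bisections, and $d\alpha=e^{-c}dc\le dc$. Summing over the lengths proves the integral bound.

For a fixed MDP, that bound reads $\int K(\alpha,2^{-j})\,d\alpha=O(j^3)$. The series $\sum_jj^{-5}K(\alpha,2^{-j})$ is therefore integrable and so is finite for almost every $\alpha$. Because the algorithm rounds $\delta$ to a power of two, the last claim follows. ∎

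### C.3 The Lower Bound

The notation introduced in this subsection is local to it. Fix an integer $b\ge1$ and let $k=2^{b+1}$. Consider a CNF formula with $N$ nonempty clauses and, after padding, $n=mb$ variables. Divide the variables into groups $j=1,\dots,m$ of size $b$, and identify the assignments of a group with the integers $v\in\{0,\dots,2^b-1\}$.

A *level-$l$ cell* is an interval $[ik^{-l},(i+1)k^{-l}]\subseteq[0,1]$ with integer $i$. Define
$$
Y_{j,v}=\{y\in[0,1]:2v\le\operatorname{dist}(k^jy,2k\mathbb Z)\le2v+1\}.
$$
On every level-$(j-1)$ cell, the map $y\mapsto\operatorname{dist}(k^jy,2k\mathbb Z)$ is an affine bijection onto $[0,k]$. Hence $Y_{j,v}$ meets each such cell in exactly one level-$j$ cell. By choosing nested cells, we see that for any $v_1,\dots,v_m$, the intersection $\bigcap_jY_{j,v_j}$ contains a point of $k^{-m}\mathbb Z$. Also, for $v\ne v'$, the sets $Y_{j,v}$ and $Y_{j,v'}$ are at distance at least $k^{-j}\ge k^{-m}$.

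For each pair $(j,v)$, we build a *chain* with states $(l,i)$, where $0\le l\le m$ and $i\in\{0,1\}$. Its costs depend on a real parameter $y$.

- In a state $(l,i)$ with $l\ge1$, the actions are the integers $d\in\{0,\dots,k\}$ with $d\equiv i\pmod2$. At level $l=j$, only $d=2v+i$ is allowed.
- Action $d$ costs $k^{-2(l-1)}(d/k-1/2)^2$. It leads to $(l-1,1)$ with probability $d/k$ and to $(l-1,0)$ otherwise.
- The state $(0,i)$ has terminal cost $(y-i)^2-\chi$, where $\chi=\frac14\sum_{l=1}^mk^{-2(l-1)}\le1/3$.

**Lemma C.1.** *Under any deterministic, possibly history-dependent policy, the expected cost from $(m,i)$ is $(y-z)^2+\omega$ for constants $z$ and $\omega$. Either $\omega\ge k^{-2m}$, or $\omega=0$ and $z\in Y_{j,v}$. Conversely, every $z\in Y_{j,v}\cap k^{-m}\mathbb Z$ is attained with $\omega=0$ for some $i$ and some such policy.*

*Proof.* Every path visits each level once. We may therefore use the terminal cost $(y-i)^2$ and the step cost $-w(1-w)k^{-2(l-1)}$, where $w=d/k$.

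With these costs, we show by induction that the expected cost from $(l,i)$ is $(y-z)^2+\omega$, where $z\in[0,1]$, the number $k^lz$ is an integer of parity $i$, and $k^{2l}\omega$ is a nonnegative integer. This is clear for $l=0$. If the two successor states have parameters $(z_0,\omega_0)$ and $(z_1,\omega_1)$, then
$$
z=(1-w)z_0+wz_1,\qquad
\omega=(1-w)\omega_0+w\omega_1+w(1-w)\big[(z_0-z_1)^2-k^{-2(l-1)}\big].
$$
The bracket is nonnegative because $k^{l-1}z_0$ is even and $k^{l-1}z_1$ is odd. These formulas give $k^lz\equiv d\pmod2$ and $k^{2l}\omega\in\mathbb Z_{\ge0}$, which completes the induction.

Suppose that $\omega=0$. Then either $w\in\{0,1\}$ and $(z,\omega)$ is inherited from one successor, or $\omega_0=\omega_1=0$ and $z_0,z_1$ are the endpoints of a level-$(l-1)$ cell. At level $j$ we have $d<k$, so both cases give $k^jz=k^jz_0\pm d$ with $k^jz_0\in2k\mathbb Z$. Hence $z\in Y_{j,v}$. At every higher level, $z$ is either inherited or lies between two points of $Y_{j,v}$ in a common level-$j$ cell. In both cases it remains in $Y_{j,v}$.

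For the converse, any $z\in[0,1]\cap k^{-l}\mathbb Z$ lies in a level-$(l-1)$ cell, with an even endpoint $z_0$ and an odd endpoint $z_1$. It equals $(1-d/k)z_0+(d/k)z_1$ for some $d\equiv k^lz\pmod2$. By induction, all grid points are attained with $\omega=0$ at levels $l<j$. If $l=j$ and $z\in Y_{j,v}$, then $d\in\{2v,2v+1\}$, so the required action is allowed. If $l>j$ and $z\in Y_{j,v}$, the level-$(l-1)$ cell can be chosen inside $Y_{j,v}$, and the induction continues. ∎

*Proof of Theorem 4.3.* **Encoding the formula.** From the initial state, move to a uniformly random clause. An action at a clause is a triple $(j,v,i)$ such that assigning $v$ to group $j$ makes a literal of the clause true. This action leads to the state $(m,i)$ of chain $(j,v)$. Action sets can be padded with duplicates to have equal size. Let $C^\pi(y)$ be the expected total cost of a deterministic policy $\pi$, and let $\Delta=k^{-2m}/(4N)$.

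If the formula has a satisfying assignment $(v_j)$, choose $y\in k^{-m}\mathbb Z\cap\bigcap_jY_{j,v_j}$. Lemma C.1 then gives a policy with $C^\pi(y)=0$.

Conversely, suppose that $C^\pi(y)<\Delta$ for some real $y$. Then every clause has expected cost below $k^{-2m}/4$. By Lemma C.1, $y$ is at distance less than $k^{-m}/2$ from each chosen set $Y_{j,v}$. Clauses that choose the same group must therefore choose the same value. The actions of $\pi$ at the clauses thus describe a satisfying assignment.

**Converting costs into a payoff.** Set
$$
\bar\alpha=1-\alpha,\qquad \rho=\frac\alpha{2m},\qquad q=(1-\rho)^m\ge1-\frac\alpha2,
$$
$$
\mu=\frac{\alpha\bar\alpha}{18m},\qquad \xi=\frac{\mu\Delta}{\bar\alpha}\le1,\qquad H=\Big\lceil\log_2\frac8{\bar\alpha\xi}\Big\rceil\ge3.
$$
We modify the process so that it ends with a payoff $X\in\{0,1,2,H\}$.

- After an action at level $l\ge1$, the process exits with probability $\rho$ and otherwise moves as before. On exit, $X=0$ with conditional probability $\mu\cdot(\text{action cost})/(\rho(1-\rho)^{m-l})$, and $X=H$ otherwise.
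- At $(0,i)$, the probabilities of $X=0,1,2$ are the coefficients of $1,x,x^2$ in the polynomial $\big(\bar\alpha x+\mu[(4x-1-i)^2-\chi]\big)/q$. The remaining probability goes to $X=H$.

The first rule is valid because action costs lie in $[0,1/4]$ and $\mu\le\rho q$. In the second rule, the coefficients are nonnegative because $\chi\le1$ and $16\mu\le\bar\alpha$. Their sum is at most $(\bar\alpha+9\mu)/q\le1$.

The exit probability does not depend on the state or the action. Summing over the levels therefore gives
$$
\mathbb E[x^X]=\bar\alpha x+\mu\,C^\pi(4x-1)+\mathbb P(X=H)\,x^H.
$$
With $x=e^{-\beta}$, the definition of EVaR becomes
$$
\mathrm{EVaR}_\alpha[X]=1-\inf_{\beta>0}\frac1\beta\log\Big(1+\frac{\mu\,C^\pi(4x-1)+\mathbb P(X=H)\,x^H}{\bar\alpha x}\Big).
$$

If $C^\pi(y)=0$ for some $y\in[0,1]$, take $x=(1+y)/4\le1/2$. Then
$$
\mathrm{EVaR}_\alpha[X]\ge1-\frac{2^{1-H}}{\bar\alpha\log2}\ge1-\frac\xi2.
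$$
If instead $C^\pi\ge\Delta$ everywhere, then $\mathrm{EVaR}_\alpha[X]\le1-\xi$, because $\log(1+\xi e^\beta)\ge\xi\log(1+e^\beta)\ge\xi\beta$. For an unsatisfiable formula, this holds for all deterministic policies. It then holds for all policies, since a deterministic policy is ERM-optimal at each $\beta$.

**Discounting and size.** Add deterministic waiting states so that the only nonzero reward is $(1-\gamma)X/H$, received at time $m+3$. The return is $\Gamma X$, where $\Gamma=(1-\gamma)\gamma^{m+3}/H$. Set $\delta=\Gamma\xi/5$.

An estimate of the optimal EVaR to within $\delta$ now decides satisfiability. A $\delta$-optimal Markov deterministic policy does too. If the formula is satisfiable, that policy has $\mathrm{EVaR}_\alpha[X]>1-\xi$, so $C^\pi(y)<\Delta$ for some $y$. Its actions at the clauses then give a satisfying assignment, which can be checked directly.

For fixed $b$, the MDP has bit length $\mathrm{poly}(n,N)$, and
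$$
1/\delta\le\mathrm{poly}(n,N)\,(k^2/\gamma)^m=\mathrm{poly}(n,N)\cdot2^{\,n\,(2+(2+\log_2(1/\gamma))/b)}.
$$
For a sufficiently large constant $b$, we have $\delta^{-1/2+\epsilon}\le2^{(1-\epsilon)n}\mathrm{poly}(n,N)$. An algorithm as in the theorem would therefore contradict SETH. ∎
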